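\documentclass[a4paper]{article}
\usepackage{times}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newenvironment{Proof}{\noindent\textbf{Proof: }}{\hspace{\stretch{1}}$\square$\medskip}

\title{On the Role of Quotas in the Convergence\\ of P2P Matching Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lebedev \emph{et al.} proved that a network of $n$ peers with strict acyclic preferences has a unique stable configuration, and that best mate initiatives reach it within $B/2$ rounds, where $B$ is the sum of the quotas. We show that $\sqrt{nB}$ rounds suffice, under the standard rule that a peer drops only its worst mate, and only when it exceeds its quota. For quotas at most $b$, this replaces $nb/2$ by $n\sqrt b$. The bound holds on the larger class of \emph{reducible} instances, which may contain preference cycles. For worst-case schedules it is optimal on that class up to a constant factor, and acyclic instances can need $\Omega(nb^{2/5})$ rounds. We also show that reducibility is necessary for convergence under all fair schedules, if the quotas equal $1$ or if peers are free to drop any mate they rank below a new one.
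\end{abstract}

\section{Introduction}

In many peer-to-peer (P2P) protocols, a peer maintains a limited number of connections and regularly tries to replace one of them by a better one. Lebedev, Mathieu, Viennot, Gai, Reynier and de Montgolfier \cite{LMV} described this behavior as a dynamics on $b$-matchings. Their main theorem says that acyclic preferences give a unique stable configuration, to which the dynamics always converges. Let $n$ be the number of peers and $B$ the sum of their quotas. When peers choose the best available mate, they bound the convergence time by $B/2$ rounds. If the acting peer is drawn at random, they bound the number of initiatives by $nB/4$ on average and by $O(nB\log n)$ with high probability.

These estimates allow for only one definitive connection per round. Our main contribution is to show that, with large quotas, progress cannot stay that slow. The stable configuration is reached within $\sqrt{nB}$ rounds. With random peers it is reached after $O(n\sqrt{nB})$ initiatives, on average and with high probability. When quotas are of order $n$, the guarantee thus goes from order $n^2$ to order $n^{3/2}$ rounds. Here, as usual, a peer drops only its worst mate, and only when it exceeds its quota.

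These bounds only require that the instance can be dismantled by removing pairs of mutual first choices. We call such instances reducible. On this class, the bound on rounds cannot be improved by more than a constant factor for worst-case schedules. On the acyclic subclass, with quotas of order $n$, we place the worst case between $n^{7/5}$ and $n^{3/2}$. Reducibility is also the exact condition for convergence under all fair schedules, when quotas equal $1$ or when peers may freely drop less preferred mates.

Section~\ref{sec:background} reviews earlier work and Section~\ref{sec:model} fixes the model. Reducible instances are introduced in Section~\ref{sec:reducible} and characterized in Section~\ref{sec:stability}. The upper bounds are proved in Section~\ref{sec:convergence} and the lower bounds in Section~\ref{sec:slow}.

\section{Background: convergence to stable matchings}
\label{sec:background}

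With unit quotas and arbitrary preferences, some sequence of blocking pairs leads to a stable matching whenever one exists. This was shown by Roth and Vande Vate \cite{RV} for marriages and by Diamantoudi, Miyagawa and Xue \cite{DMX} for roommates. Other sequences may cycle, and random ones may take exponential time \cite{AGM}.

Acyclic preferences are exactly those derived from a common ranking of the pairs \cite{GLM,ALMO}. They are also known as correlated or globally ranked. Mathieu \cite{Mat07,Mat08} continued the analysis of \cite{LMV} under several schedulers. Ackermann \emph{et al.} \cite{AGM} proved polynomial convergence of random dynamics in correlated two-sided markets, and Cseh and Skutella \cite{CS} extended it to allocations. To our knowledge, the bounds available for arbitrary acyclic instances all secure the stable pairs one after the other, and none is sublinear in the quotas.

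For marriages, reducibility is the sequential preference condition of Eeckhout \cite{Eec}, who showed that it implies uniqueness. Uniqueness in marriage markets has since been characterized by Gutin, Neary and Yeo \cite{GNY}. Rudov \cite{Rud} obtained polynomial convergence of random dynamics for one-to-one markets with a related nested structure. The idea of removing mutual first choices in a $b$-matching comes from \cite{LMV}. We therefore do not claim as new that reducibility suffices for uniqueness and convergence. Our contributions are the converse, the improved speed and the lower bounds.

\section{Networks and initiatives}
\label{sec:model}

We use the vocabulary of \cite{LMV}. An \emph{instance} has a simple undirected acceptance graph, with $n$ peers, $m$ edges and maximum degree $\Delta$. Each peer $p$ has an integer quota $b(p)\geq1$ and ranks its neighbors strictly. We write $B=\sum_p b(p)$.

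A \emph{configuration} is a set of edges, called \emph{links}, in which each peer $p$ has at most $b(p)$ \emph{mates}. A peer is \emph{full} if it has $b(p)$ mates and \emph{single} if it has none. It \emph{accepts} a neighbor $q$ if it has fewer than $b(p)$ mates that it prefers to $q$. A missing edge is \emph{blocking} if its ends accept each other. A configuration without blocking pairs is \emph{stable}.

When $p$ takes an \emph{initiative}, it adds to the configuration one of its blocking pairs $\{p,q\}$, if it has any. In a \emph{best mate} initiative, $q$ is the best possible for $p$. In a \emph{random mate} initiative, the pair is uniform among the blocking pairs of $p$. Old links are then dropped according to one of two rules.
\begin{itemize}
\item \emph{Standard rule}: a peer that exceeds its quota drops its worst mate, and no other link is dropped.
\item \emph{Free rule}: each of $p$ and $q$ may drop any set of mates that it ranks below the new one, provided that it ends within its quota.
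\end{itemize}
The free rule is the one used for better responses in \cite{CS}. It contains the standard rule, and the two coincide when all quotas are $1$.

An infinite sequence of initiatives is \emph{fair} if every peer acts infinitely often. We cut a sequence into \emph{rounds}, each ending as soon as every peer has acted in it. A sequence is \emph{periodic} if every peer acts exactly once per round, in an order that may change from round to round. In a \emph{Poisson} sequence, the acting peers are independent and uniform.

\section{Reducible networks}
\label{sec:reducible}

A \emph{loving pair} consists of two peers that rank each other first. To \emph{remove} it, we delete its edge and decrease the quotas of its ends by one. A peer whose quota reaches $0$ is \emph{saturated}: we delete it, and its remaining edges are \emph{discarded}. A \emph{reduction} is a sequence of such removals. It is \emph{complete} if no edge is left, and an instance is \emph{reducible} if it has a complete reduction.

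A \emph{preference cycle} is a cycle of at least three peers, each preferring its successor to its predecessor. An instance without one is \emph{acyclic}. In an instance with an edge, following first choices leads to a loving pair or to a preference cycle. Removals create no such cycle, so acyclic instances are reducible \cite{LMV}. The converse fails. With unit quotas, the lists
\begin{equation}\label{eq:triangle}
u:\ d\qquad d:\ u,s,s'\qquad s:\ s',d\qquad s':\ d,s
\end{equation}
contain the preference cycle $d,s,s'$, yet one can remove $\{u,d\}$ and then $\{s,s'\}$.

Once the pairs of a reduction are formed, the network behaves like the reduced instance.

\begin{lem}\label{lem:residual}
Let $F$ be the set of pairs removed by a reduction of an instance $I$, and let $I/F$ be the instance that remains. The configurations of $I$ containing $F$ are the sets $F\cup C$, where $C$ is a configuration of $I/F$. Moreover, $F\cup C$ and $C$ have the same blocking pairs. Under either rule, the initiatives from $F\cup C$ keep $F$ and act on $C$ as the initiatives of $I/F$.
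\end{lem}

\begin{Proof}
When $\{p,q\}$ is removed, $p$ prefers $q$ to every other peer still in its list. This has two consequences.

First, a discarded edge has a saturated end that prefers all its partners in $F$ to the other end. In a configuration containing $F$, such an edge is neither present nor blocking. This gives the description of the configurations.

Second, a peer $p$ of $I/F$ prefers its partners in $F$ to all its neighbors in $I/F$. Its quota in $I/F$ is $b(p)$ minus the number of these partners. So, among its neighbors in $I/F$, it accepts the same ones in $F\cup C$ as in $C$. When it gains a mate, it keeps its partners in $F$ and has the same dropping options in both instances.
\end{Proof}

\section{Stability result}
\label{sec:stability}

Theorem~\ref{thm:stability} identifies the instances on which neither the schedule nor the dropping policy can prevent convergence.

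\begin{thm}\label{thm:stability}
For any instance, the following statements are equivalent.
\begin{itemize}
\item[(i)] The instance is reducible.
\item[(ii)] Under the free rule, every fair sequence of best mate initiatives, from every configuration, reaches a stable configuration.
\end{itemize}
When they hold, the stable configuration is unique and consists of the pairs of any complete reduction.
\end{thm}

\begin{Proof}
Let $e_1,\dots,e_N$ be a complete reduction and $F_i=\{e_1,\dots,e_i\}$. By Lemma~\ref{lem:residual}, $F_N$ is stable and is the only configuration containing $F_N$. If a configuration contains $F_{i-1}$ but not $e_i$, then $e_i$ is the best blocking pair of both its ends. By induction, every stable configuration contains $F_N$, and every fair sequence eventually forms and keeps each $F_i$. This proves (ii) and uniqueness.

Conversely, suppose that some reduction stops at an instance that has an edge but no loving pair. By Lemma~\ref{lem:residual}, it suffices to build, in that instance, a fair sequence that never stabilizes. Following first choices gives a cycle $Z=(p_j)_{j\in\mathbb Z/\ell\mathbb Z}$, with $\ell\geq3$, where $p_{j+1}$ is the first choice of $p_j$.

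Say that a configuration has \emph{type} $j$ if its only link meeting $Z$ is $\{p_{j-1},p_j\}$. Then $p_{j+1}$ is single, so the configuration is unstable. A best mate initiative of $p_j$ links it to $p_{j+1}$. If $p_j$ drops $p_{j-1}$, the result has type $j+1$. We can therefore let all peers of $Z$ act, and reach any type we wish.

Now let $u\notin Z$. If $u$ has no neighbor in $Z$, its initiative preserves the type. Otherwise, let $p_j$ be its favorite neighbor in $Z$. We let $u$ act in type $j$ if $p_j$ prefers $u$ to $p_{j-1}$, and in type $j-1$ otherwise. In both cases $p_j$ accepts $u$, so the only peer of $Z$ that $u$ can choose is $p_j$. If $u$ does not choose $p_j$, the type is preserved. If it does, we continue as follows.
\begin{itemize}
\item In the first case, $p_j$ drops $p_{j-1}$ when it receives $u$. It then takes the initiative, links to $p_{j+1}$ and drops $u$. The result has type $j+1$.
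\item In the second case, $p_{j-1}$ takes the initiative and links to $p_j$, which prefers it to $u$. They drop $p_{j-2}$ and $u$ respectively. The result has type $j$.
\end{itemize}
Start from the configuration $\{\{p_0,p_1\}\}$ and treat all peers in turn forever. The sequence is fair and returns to unstable configurations infinitely often. A stable configuration cannot be left, so none is reached.
\end{Proof}

The proof shows that in a reducible instance no reduction gets stuck. Reducibility can thus be tested by removing loving pairs in any order. With linked preference lists this takes time $O(n+m)$, since a peer needs to be examined again only when its first choice is deleted.

\begin{cor}
With unit quotas and the standard rule, all fair sequences of best mate initiatives converge, from all configurations, if and only if the instance is reducible. This can be decided in linear time.
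\end{cor}

\section{Convergence results}
\label{sec:convergence}

From now on we use the standard rule. Instead of following the loving pairs one at a time, we group them. A \emph{layer} of an instance is a reduction in which no peer is saturated before the last step.

\begin{lem}\label{lem:layer}
In any configuration, every missing pair of a layer is blocking, and no initiative breaks a pair of the layer. If $p$ belongs to a missing pair of the layer, then a best mate initiative of $p$ forms a pair of the layer.
\end{lem}

\begin{Proof}
Let $\{p,q\}$ be a pair of the layer. No edge is discarded before its removal. So every neighbor that $p$ prefers to $q$ is joined to $p$ by an earlier pair of the layer. These pairs do not saturate $p$, hence $q$ is among the first $b(p)$ choices of $p$. It follows that $p$ always accepts $q$ and never drops it. The same holds with $p$ and $q$ exchanged. Finally, if $\{p,q\}$ is missing, the best blocking partner of $p$ is $q$ or a neighbor that $p$ prefers to $q$.
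\end{Proof}

A complete reduction has at most $n$ layers, and a large layer keeps many peers working at once. This gives our main result.

\begin{thm}\label{thm:upper}
Consider a reducible instance, for example an acyclic one, with the standard rule and any initial configuration. Let $T$ be the number of initiatives until the stable configuration is reached.
\begin{itemize}
\item[(a)] Any fair sequence of best mate initiatives reaches the stable configuration within $\min(B/2,\sqrt{nB})$ rounds.
\item[(b)] For Poisson best mate initiatives, $\mathbb E\,T\leq n\sqrt{nB}$, and
$\mathbb P\big(T\geq 2n\sqrt{nB}+\lambda n\big)\leq e^{-\lambda}$ for all $\lambda\geq0$.
\item[(c)] For Poisson random mate initiatives, $\mathbb E\,T\leq\frac12n^2\Delta\big(1+\ln\frac Bn\big)$.
\end{itemize}
\end{thm}

\begin{Proof}
We may assume that there is an edge. Cut a complete reduction after each step that saturates a peer. We obtain nonempty pieces $E_1,\dots,E_K$, of sizes $N_1,\dots,N_K$. Each $E_k$ is a layer of the instance left by the earlier pieces. Every piece but the last saturates a new peer, and the last involves peers that are not yet saturated, so $K\leq n$. Since $\sum_kN_k\leq B/2$, the Cauchy--Schwarz inequality gives
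\begin{equation}\label{eq:cs}
\sum_{k=1}^K\sqrt{2N_k}\leq\sqrt{nB}.
\end{equation}
By Lemma~\ref{lem:residual}, once $E_1,\dots,E_{k-1}$ are all present they stay present, and Lemma~\ref{lem:layer} applies to $E_k$.

(a) Let $\tau_0=0$, and let $\tau_k$ be the least number of rounds after which $E_1,\dots,E_k$ are all present. Put $t_k=\tau_k-\tau_{k-1}$. Consider a round after the first $\tau_{k-1}$, and suppose that at its end at least $\binom j2$ pairs of $E_k$ are missing, with $j\geq2$. These pairs cover at least $j$ peers and were missing throughout the round. Each of these peers has therefore formed a pair of $E_k$ on its own initiative during the round. No pair of $E_k$ is formed twice. So at least $\binom j2+j=\binom{j+1}2$ pairs were missing when the round began.

If $t_k\geq1$, at least $\binom22$ pairs of $E_k$ are missing after $\tau_k-1$ rounds. Going back $t_k-1$ rounds gives $N_k\geq\binom{t_k+1}2$. Hence $t_k\leq\min(N_k,\sqrt{2N_k})$, and (a) follows by summing over $k$ and using \eqref{eq:cs}.

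(b) Write $T=\sum_k\sum_{j=1}^{N_k}T_{k,j}$, where $T_{k,j}$ counts the initiatives taken while $E_k$ is the first incomplete piece and lacks exactly $j$ pairs. These periods occur by increasing $k$ and, for each $k$, by decreasing $j$. Some may be empty. The $j$ missing pairs cover at least $\nu_j=\max(2,\sqrt{2j})$ peers, and an initiative by any of them ends the period. Given the history before its period, $T_{k,j}$ is thus stochastically dominated by a geometric variable $G_j$ of mean $n/\nu_j$. As $\sum_{j\leq N}1/\sqrt{2j}\leq\sqrt{2N}$, inequality \eqref{eq:cs} gives
\[
\sum_k\sum_{j\leq N_k}\frac1{\nu_j}\leq\sqrt{nB},
\]
which bounds the mean. For the tail we use the usual exponential moment method. Let $\theta=n/(n-1)\geq e^{1/n}$. Then $\mathbb E\,\theta^{G_j}=\nu_j/(\nu_j-1)\leq e^{2/\nu_j}$. Conditioning period by period gives $\mathbb E\,e^{T/n}\leq\mathbb E\,\theta^T\leq e^{2\sqrt{nB}}$, and Markov's inequality concludes.

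(c) Each of the $j$ missing pairs is now formed with probability at least $2/(n\Delta)$ at each step, so $\mathbb E\,T_{k,j}\leq n\Delta/(2j)$. By concavity of the logarithm,
\[
\mathbb E\,T\leq\frac{n\Delta}2\sum_k(1+\ln N_k)\leq\frac{n\Delta}2\,K\Big(1+\ln\frac BK\Big).
\]
The last expression increases with $K$ on $(0,B]$, and $K\leq n\leq B$.
\end{Proof}

With a common quota $b$, the bounds $nb/2$ and $n^2b/4$ of \cite{LMV} become $n\sqrt b$ and $n^2\sqrt b$. For random mate initiatives, securing one pair at a time would give $n^2\Delta b/4$, whereas (c) is logarithmic in $b$.

\section{Slow networks}
\label{sec:slow}

Since there are at most $n$ layers, one might hope for $O(n)$ rounds whatever the quotas. This is false even for acyclic instances, and for reducible ones the factor $\sqrt b$ is the right one.

\begin{thm}\label{thm:lower}
There is a constant $c>0$ with the following property. For all integers $320\leq b\leq n$, there exist instances with $n$ peers and quotas at most $b$ on which, under the standard rule and from a suitable configuration, some periodic sequence of best mate initiatives needs
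\begin{itemize}
\item[(a)] at least $c\,n\sqrt b$ rounds to stabilize, the instance being reducible;
\item[(b)] at least $c\,n\,b^{2/5}$ rounds to stabilize, the instance being acyclic.
\end{itemize}
\end{thm}

The run will consist of stages of $\rho$ rounds, in each of which a small group of peers fills a dense layer. Peers needed in later stages must not work ahead. So in every round they all spend their initiative on a single vacant slot, where each evicts the previous one. A small gadget, which we call a clock, supplies this slot. The two parts of the theorem differ only in the clock.

\medskip
\begin{Proof}
Fix integers $\rho\geq2$, $g\geq1$, $h\geq1$ and $1\leq a\leq\rho$.

\smallskip\noindent\emph{Peers and edges.}
There are $h$ pools of \emph{workers}, with quota $4\rho g$. A pool has $g$ left groups and $g$ right groups, each of $2\rho$ workers. A \emph{stage} is a pair $(X,Y)$ made of a left group and a right group of the same pool. We order the $hg^2$ stages arbitrarily. Each stage $(X,Y)$, with $X=\{x_1,\dots,x_{2\rho}\}$, has $a$ \emph{timers} of its own, with quota $\rho$. It also has its own clock, made of peers called \emph{gears}. The \emph{doors} of the stage are its first timer and certain gears of quota $1$. Its \emph{clients} are the workers outside $X\cup Y$ and the timers of later stages, in a fixed order.

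The stage contributes the following edges, listed from best to worst.
\begin{enumerate}
\item All edges between $X$ and $Y$, split into perfect matchings $M_1,\dots,M_{2\rho}$, in this order.
\item For each timer $v$ in turn, edges from $v$ to $x_1,\dots,x_\rho$, then to its \emph{guests} $w_\rho(v),\dots,w_2(v)$. The guest $w_t(v)$ is $x_{\rho+t}$, unless the clock sets an \emph{alarm} $(v,r,t)$, in which case it is the gear $r$.
\item The edges between gears, specified with the clock.
\item For each door in turn, starting with the first timer, edges to all clients in their order.
\end{enumerate}
Every peer ranks its edges by stage, earlier stages first, and within a stage by this list. Only the comparisons between two edges of item~3 remain to be specified. Initially, each timer is linked to its $\rho-1$ guests, and all other links are between gears.

\smallskip\noindent\emph{The schedule.}
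The stages are run in order, for $\rho$ rounds each. In round $t$ of the current stage $(X,Y)$, initiatives are taken as follows:
\begin{itemize}
\item[S1.] the workers of $X$, then those of $Y$;
\item[S2.] if $t\geq2$, the timers of the stage;
\item[S3.] some gears (\emph{opening moves});
\item[S4.] the clients of the stage, from worst to best;
\item[S5.] some gears (\emph{closing moves});
\item[S6.] if $t=1$, the timers of the stage.
\end{itemize}
Every other peer acts at a moment of the round when it has no blocking pair. Each clock will have the following properties.
\begin{itemize}
\item[C1.] Every gear acts exactly once in every round of the run. Its initiative creates no link with a non-gear and breaks no link between a timer and a guest.
\item[C2.] In each round $t\geq2$ of its stage, exactly one gear door is single at the start of S4, and the others are linked to gears. That door is linked to a gear during S5.
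\item[C3.] After its stage, every gear door stays linked to a gear.
\end{itemize}
We claim that, at the start of round $t$ of the current stage, no edge of item~4 of any stage is present, and the links of items~1 and~2 are as follows. In earlier stages, all the $M_i$ are present and each timer has mates $x_1,\dots,x_\rho$. In later stages, these links are the initial ones. In the current stage, they are $M_1,\dots,M_{2t-2}$ and the links from each timer $v$ to $x_1,\dots,x_{t-1}$ and to the guests $w_i(v)$ with $i\geq\max(t,2)$.

This holds initially, so assume it holds at the start of a round. A worker has at most $g(2\rho+a)+1<4\rho g$ mates during the round, so it is never full. No edge of an earlier stage that meets a worker or a timer is blocking: the missing edges of item~2 are refused by their timer, and those of item~4 by their door. In particular, timers of earlier stages have no blocking pair.

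In S1, the workers of $X$ therefore form $M_{2t-1}$, and those of $Y$ form $M_{2t}$. In S2, each timer $v$ is full; it links to $x_t$ and drops $w_t(v)$. Define the \emph{open door} to be the first timer if $t=1$, and the single door of C2 otherwise. It has exactly one free slot. If $t=1$, the clients rank it above the other doors of the stage. If $t\geq2$, the other doors refuse all clients. No client is full, so in S4 each client chooses the open door, which drops the previous client. The last client is dropped in S5 if $t\geq2$. If $t=1$, it is dropped in S6, when each timer links to $x_1$. This proves the claim.

The same induction shows that an alarm $(v,r,t)$ releases $r$ in step S2 of round $t$ of its stage, and that $v$ never accepts $r$ again. Every round starts with a blocking pair in $M_{2t-1}$, so the run needs at least $hg^2\rho$ rounds. It remains to build the clocks.

\smallskip\noindent\emph{(a) A clock with a preference cycle.}
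Take $a=1$, and let $v$ be the timer. The gears are $u,d,s,s'$, with unit quotas, and they rank each other as in \eqref{eq:triangle}. The only gear door is $d$, and the only alarm is $(v,u,\rho)$. Initially $d$ is linked to $s$.

In every round of the run up to the end of the clock's stage, the opening move is made by $s$. It links to $s'$ and leaves $d$ single. The closing moves are made by $s'$, $d$ and $u$, in this order. First $s'$ links to $d$ and drops $s$. As long as $u$ is linked to $v$, it refuses $d$, so $d$ then links to $s$ and drops $s'$. This restores the initial position. In the last round of the stage, $u$ has been released, and $d$ links to $u$ instead. In both cases $u$ has no blocking pair when it acts. In the next round, $s$ acts before $s'$ and links to it, after which no gear has a blocking pair. So C1--C3 hold.

The instance is reducible. Stage after stage, remove the pairs of $M_1,\dots,M_{2\rho}$, then $\{v,x_1\},\dots,\{v,x_\rho\}$, then $\{u,d\}$ and $\{s,s'\}$. Each is a loving pair in its turn. These removals saturate the timer and the gears, and no worker, and they leave no edge of the stage.

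Choose $\rho=g=\lfloor\sqrt b/3\rfloor$. A pool, with the timers and gears of its stages, has $4\rho g+5g^2=9\rho^2\leq b$ peers, and all quotas are at most $4\rho^2\leq b$. Take $h=\lfloor n/(9\rho^2)\rfloor$ and add isolated peers to reach $n$. The run needs at least $h\rho^3\geq n\rho/18$ rounds, which proves (a).

\smallskip\noindent\emph{(b) An acyclic clock.}
Take $a\geq2$ and $\rho=a^3+1$. The gears are \emph{receivers} $r_1,\dots,r_a$ and \emph{plugs} $z_1,\dots,z_a$, with quota $a$, and peers $p_1,d_1,\dots,p_a,d_a$, with quota $1$. The gear doors are the $d_i$. From best to worst, the edges between gears are all the $\{r_i,z_j\}$ in lexicographic order, then $\{r_1,p_1\},\dots,\{r_a,p_1\}$, and then the path
\[
\{p_1,d_1\},\ \{d_1,p_2\},\ \{p_2,d_2\},\ \dots,\ \{p_a,d_a\}.
\]
All preferences now derive from one order on the edges, so the instance is acyclic. We set one alarm for each of the $a^2$ pairs of a timer and a receiver, using each of the rounds $2+ja$, $0\leq j<a^2$, exactly once. Initially each $p_i$ is linked to $d_i$.

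The clock is \emph{at rest} if each $p_i$ is linked to $d_i$ and each receiver is full, its mates being the timers that have not released it and its best plugs. No gear then has a blocking pair, because every missing edge at a gear is refused by a timer, a receiver or a $d_i$. The clock is in \emph{position} $i$ if it differs from rest only in that $p_i$ and $d_i$ are single. It stays at rest until round $2$ of its stage.

Write each round $t\in\{2,\dots,\rho\}$ of the stage as $t=1+ja+i$, with $1\leq i\leq a$. We show by induction that the round starts at rest if $i=1$, and in position $i$ otherwise.
\begin{itemize}
\item If $i=1$, a receiver $r$ is released in S2, and there are two opening moves. First $p_1$ links to $r$, the only receiver that accepts it, and drops $d_1$. Then the best plug not linked to $r$ acts. Its only blocking pair is with $r$, which takes it and drops $p_1$. The clock is now in position $1$. If $i\geq2$, there is no opening move.
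\item In both cases, $d_i$ is the open door in S4. The closing moves are as follows. If $i<a$, the peer $p_{i+1}$ links to its first choice $d_i$ and drops $d_{i+1}$. Then, for every $i$, the door $d_i$ links to its first choice $p_i$. This gives position $i+1$ if $i<a$, and rest if $i=a$.
\item If $i\geq2$, the peer $p_i$ acts at the end of the round. It is then linked to $d_i$ and refused by $d_{i-1}$, so it has no blocking pair. All remaining gears act at the start of the round. They have no blocking pair either: if $i=1$ the clock is at rest, and in position $i\geq2$ the only gears of the clock in blocking pairs are $d_i$, $p_i$ and, if it exists, $p_{i+1}$.
\end{itemize}
After round $\rho$ the clock stays at rest. So C1--C3 hold.

Choose $a=\lfloor(b/10)^{1/5}\rfloor\geq2$ and $g=a^2$. A pool, with the timers and gears of its stages, has $4\rho g+5ag^2=9a^5+4a^2\leq10a^5\leq b$ peers, and all quotas are at most $4\rho g\leq b$. Take $h=\lfloor n/(10a^5)\rfloor$ and add isolated peers to reach $n$. The run needs at least $hg^2\rho\geq ha^7\geq na^2/20$ rounds, which proves (b).
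\end{Proof}

\section{Future Work and Conclusions}

Three questions remain. For acyclic instances, our bounds $\Omega(nb^{2/5})$ and $n\sqrt b$ do not match. Our lower bounds choose the order of the peers in each round, so they say nothing about Poisson sequences, which may be faster than Theorem~\ref{thm:upper} guarantees. Finally, with larger quotas and the standard rule, reducibility is sufficient for convergence but not necessary, as a cyclic triangle with quotas $2$ shows. We do not know the exact condition in that case.

We have shown that, under the standard rule, the worst-case convergence time of best mate initiatives on reducible networks with quotas at most $b$ is $\Theta(n\sqrt b)$ rounds, for $320\leq b\leq n$. The upper bound covers every acyclic network, and thus the global, symmetric and complementary preferences of \cite{LMV}.

\end{document}
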